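# Pointwise Errors and Smoothness of Gradient Descent for a Deep Neural Network on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for networks trained by gradient descent are usually averaged over the training distribution, and bounds for their smoothness usually depend on how evenly the samples are spread. We prove two results that hold for every set of sample points on the sphere $\mathbb S^{d-1}$, $d\ge3$. Both concern least squares training of the second but last layer of a deep ReLU network, with output centered at initialization, for times up to a small power of the width (the kernel regime).

The first result is for Sobolev targets of order $d/2<s<(d+1)/2$ and Gaussian noise. Gradient descent on a polynomially wide network, stopped at a time that depends on the test point, attains the minimax error for that point and that data set, up to a factor that depends only on $s$, $d$ and the depth.

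The second result is for $s>(d+1)/2$ and exact labels. Up to a uniform error that vanishes for large width, the network at time $t$ has Lipschitz constant $O(\log\log t)$. Linear targets attain this order on suitable data. Hence the iterates are not uniformly Lipschitz, but we show that their averages are, up to the same error.

## 1 Introduction

We consider a fully connected network $f_\theta$ of width $m$, trained by gradient descent on the loss

$$\ell(\theta)=\frac1{2N}\sum_{i=1}^N|f_\theta(x_i)-y_i|^2. \tag{1}$$

The points $x_i\in\mathbb S^{d-1}$ are arbitrary. They may cluster, repeat, lie on a fractal or avoid the region in which the network is tested. We ask how accurate the network is at a given test point, and how smooth it remains during training.

### 1.1 Literature Review

**Errors of Trained Networks:** Keene & Welper bound approximation, estimation and optimization errors together for uniform samples. They propose to measure the complexity of the iterates by their smoothness, since a uniform Lipschitz bound would give estimation errors independent of the network size. Their theory controls less than half a derivative, and for this reason their size independent estimation bound replaces (1) with a loss of local averages.

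Minimax rates in the regime of the neural tangent kernel (NTK) (Jacot et al., 2018) are shown by Nitanda & Suzuki (2021) and, for deep ReLU networks of polynomial width, by Zhou et al. (2026). These results measure the error in $L_2$ of the training distribution. Kernel bounds in stronger norms (Fischer & Steinwart, 2020) need source and embedding conditions relative to that distribution.

**Pointwise Errors:** For arbitrary points, the error of a kernel method is classically bounded by the power function times the norm of the target in the reproducing kernel Hilbert space (RKHS) (Wu & Schaback, 1993). This bound does not improve for smoother targets. Superconvergence theory (Schaback, 2018; Karvonen et al., 2025) does give improvements, but derives them from global error estimates, which require the samples to fill the domain.

Bounds that adapt to the samples near the test point are known for nearest neighbors (Kpotufe, 2011; Zamolodtchikov, 2026) and for univariate least squares under a Lipschitz constraint (Schmidt-Hieber & Zamolodtchikov, 2024). Banerjee & Sarkar (2026) study how to train networks to be locally adaptive.

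**Smoothness:** The feature map of the ReLU NTK is Hölder continuous of order $1/2$ and not Lipschitz (Bietti & Mairal, 2019). Bounds for the RKHS norm therefore stop at this exponent. Higher norms of kernel interpolants are controlled by inverse estimates, which involve the separation of the samples (Hangelbroek & Rieger, 2023). Shi et al. (2026) obtain networks with bounded Lipschitz constants through an explicit penalty.

### 1.2 New Contributions

The following results hold in the setting of Section 2.1. We write $t$ for the training time and measure the target $f$ in a norm $\|f\|_\alpha$ that is equivalent to the Sobolev norm of order $\alpha+(d-1)/2$. In this norm, the constants of our upper bounds do not depend on $d$.

**Optimality on Every Data Set:** Let $r_k(z)$ be the distance from $z$ to its $k$-th nearest sample and let $\varsigma$ be the level of Gaussian label noise. For $1/2<\alpha<1$ and all $k$, we show that with high probability

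$$|f_\theta(z)-f(z)|\lesssim\|f\|_\alpha\Big(r_k(z)+\frac N{tk}\Big)^\alpha+\varsigma\Big(\frac{t\,r_k(z)}N+\frac1k\Big)^{1/2}+\Delta_{width}, \tag{2}$$

where $\Delta_{width}\to0$ for $m\to\infty$. For a suitable time and polynomial width, this is the error bound of the best nearest neighbor rule. No estimator improves on it in the worst case over the class, up to a factor that depends only on $\alpha$, $d$ and the depth.

**Sharp Growth of the Lipschitz Constant:** For exact labels and $\alpha>1$, the iterates have Lipschitz constant $O(\log\log t)$, up to the error $\Delta_{width}$, and this order is attained. Thus, on arbitrary data, the uniform Lipschitz bound considered by Keene & Welper fails by exactly an iterated logarithm. This factor disappears for averaged iterates and for Hölder exponents below one.

### 1.3 Overview

Sobolev norms commute with the NTK, but not with irregular sampling. We replace them by weighted sums over the samples, with weights $(|x-z|+\delta)^{-\nu}$. These commute with sampling, and we show that they also have a sign when paired with the singular part of the NTK.

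Testing an equation with the weight $|x-z|^{-1}$ is the method by which Mayboroda & Maz'ya (2009; 2014) bound derivatives of polyharmonic functions in arbitrary domains. We use an algebraic version that holds in all dimensions. To reach gradient descent, we prove it for ridge regression with a complex penalty and then integrate along a contour, as is customary for parabolic equations (Thomée, 2006).

## 2 Main Results

### 2.1 Setup

**Notations** Throughout, $d\ge3$. Constants $c,C$ and those in $\lesssim$, $\gtrsim$, $\sim$ depend only on the depth $L$ and the smoothness $\alpha$. We write $\|y\|_N^2=\frac1N\sum_i|y_i|^2$, and likewise for functions evaluated at the samples. For a positive semidefinite kernel $k$, its RKHS norm is denoted by $\|\cdot\|_k$.

**Smoothness** For $\alpha>0$ we set

$$k_\alpha(x,x')=\sum_{p\ge0}(p+1)^{-1-\alpha}(x\cdot x')^p,\qquad\|f\|_\alpha:=\|f\|_{k_\alpha}.$$

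These norms increase with $\alpha$. For $\alpha\in(0,1)\cup(1,2)$, the coefficients of $k_\alpha$ are comparable to those of $\pm|x-x'|^{2\alpha}$ plus an affine function of $x\cdot x'$. Hence $\|\cdot\|_\alpha$ is equivalent to the norm of $H^{\alpha+(d-1)/2}(\mathbb S^{d-1})$, with constants that also depend on $d$ (Brauchart et al., 2014).

**Network** For $L\ge2$ hidden layers of width $m$ and $\sigma(x)=\sqrt2\max\{x,0\}$, let

$$f^1(x)=W^0x,\qquad f^{\ell+1}(x)=W^\ell m^{-1/2}\sigma(f^\ell(x)),\qquad\ell=1,\dots,L.$$

All initial weights are independent. They are Rademacher in $W^L\in\mathbb R^{1\times m}$ and standard normal otherwise. As in Keene & Welper, only $\theta=W^{L-1}$ is trained. As in Chizat et al. (2019), we center the output:

$$f_\theta:=f^{L+1}_\theta-f^{L+1}_{\theta^0}.$$

**Neural Tangent Kernel** Let

$$A(\zeta)=\tfrac1\pi\big[\sqrt{1-\zeta^2}+\zeta(\pi-\arccos\zeta)\big],\qquad\dot A(\zeta)=1-\tfrac1\pi\arccos\zeta,$$

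and let $\Sigma$ be the $(L-1)$-fold composition of $A$. The NTK of the trained layer is

$$H(x,x')=h(x\cdot x'),\qquad h=\Sigma\cdot\dot A(\Sigma),\qquad h(1)=1.$$

We measure how well the data resolve a point $z$ at time $t$ by the regularized squared power function

$$\rho_t(z)=\min_{a\in\mathbb R^N}\Big\|H(\cdot,z)-\sum_ia_iH(\cdot,x_i)\Big\|_H^2+\frac Nt|a|^2. \tag{3}$$

**Training** We use $\theta^{n+1}=\theta^n-\gamma\nabla\ell(\theta^n)$ with the convention $\dot\sigma(0)=0$, and write $t=\gamma n$.

**Assumption 2.1.** *The learning rate satisfies $0<\gamma\le1/2$. With $\epsilon_m=(d\log m/m)^{1/4}$, $m\ge2$, and a sufficiently small constant $c$, the time satisfies*

$$t\ge1,\qquad t\,(1+\|y\|_N)\,\epsilon_m\le c.$$

No relation between $m$ and $N$ is required. For a sufficiently large constant $C$ that depends only on $L$, we abbreviate

$$\Delta_{width}=C\,t^2\epsilon_m\|y\|_N.$$

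### 2.2 Result I: Pointwise Errors

In this section, the points $x_i$ and $z$ are fixed and $y_i=f(x_i)+\xi_i$. The noise variables $\xi_i\sim\mathcal N(0,\varsigma^2)$ are independent of each other and of the initialization.

**Theorem 2.2.** *Let $1/2<\alpha<1$, $\varsigma\ge0$, $\tau>0$ and $n\in\mathbb N$. With probability at least $1-1/m-2e^{-\tau}$, if Assumption 2.1 holds, then*

$$|f_{\theta^n}(z)-f(z)|\le C\|f\|_\alpha\,\rho_t(z)^\alpha+\varsigma\Big(\frac{8\tau t\rho_t(z)}N\Big)^{1/2}+\Delta_{width}. \tag{4}$$

*Moreover, $\rho_t(z)\lesssim r_k(z)+N/(tk)$ for all $1\le k\le N$.*

The classical RKHS bound has $\rho_t^{1/2}$ in place of $\rho_t^\alpha$. Thus gradient descent benefits from extra smoothness at every point, without any condition on the data. The resulting error cannot be improved.

**Corollary 2.3.** *Let $1/2<\alpha<1$, $0<\gamma\le1/2$, $0<\varsigma\le1$ and*

$$E(z)=\min_{1\le k\le N}\big[r_k(z)^\alpha+\varsigma k^{-1/2}\big].$$

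1. *There is a step $n$, determined by $\alpha$, $\gamma$, $\varsigma$, $z$ and the points $x_i$, with the following property. If $m$ exceeds a fixed polynomial in $d$, $N$ and $1/\varsigma$, then for each $f$ with $\|f\|_\alpha\le1$ we have $|f_{\theta^n}(z)-f(z)|\lesssim E(z)$ with probability at least $0.99$.*
2. *For every estimator of $f(z)$ there is an $f$ with $\|f\|_\alpha\le1$ for which the error is at least $c_{d,\alpha}E(z)$ with probability at least $1/4$. The constant $c_{d,\alpha}>0$ depends only on $d$ and $\alpha$.*

For example, if $r_k(z)\lesssim(k/N)^{1/D}$ for some local dimension $D>0$, then $E(z)\lesssim N^{-\alpha/(2\alpha+D)}$.

The stopping time can be chosen without knowledge of $\alpha$ or $\|f\|_\alpha$ by the method of Lepski et al. (1997). Let $V(n)$ be the sum of the last two terms in (4), and let $\mathcal G=\{2^jn_0:0\le j<J\}$ be a grid of steps. Let $\hat n$ be the smallest $n\in\mathcal G$ such that

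$$|f_{\theta^n}(z)-f_{\theta^{n'}}(z)|\le4V(n')\qquad\text{for all }n'\in\mathcal G,\ n'\ge n.$$

**Corollary 2.4.** *Let $1/2<\alpha<1$. With probability at least $1-1/m-2Je^{-\tau}$, if Assumption 2.1 holds on $\mathcal G$, then $|f_{\theta^{\hat n}}(z)-f(z)|$ is at most $24$ times the minimum over $\mathcal G$ of the right hand side of* (4).

The proofs are in Section C.3.

### 2.3 Result II: Smoothness During Training

**Theorem 2.5.** *With probability at least $1-1/m$ over the initialization, the following holds simultaneously for all data sets with exact labels $y_i=f(x_i)$, all steps $n$ that satisfy Assumption 2.1, and all $x,x'\in\mathbb S^{d-1}$.*

1. *If $1/2<\alpha<1$, then*
$$|f_{\theta^n}(x)-f_{\theta^n}(x')|\le C\|f\|_\alpha|x-x'|^\alpha+2\Delta_{width}.$$
2. *If $\alpha>1$, then*
$$|f_{\theta^n}(x)-f_{\theta^n}(x')|\le C\log\log(t+16)\,\|f\|_\alpha|x-x'|+2\Delta_{width}.$$
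3. *If $\alpha>1$, the average $\frac1n\sum_{k<n}f_{\theta^k}$ satisfies the last bound without the factor $\log\log(t+16)$.*

The exponents are those that the Sobolev embedding provides for $f$ itself. The iterated logarithm is necessary.

**Theorem 2.6.** *Let $0<\gamma\le1/2$ and let $t=\gamma n$ be sufficiently large. There are a linear target $f(x)=v\cdot x$ with $|v|=1$, a data set with exact labels, and points $x\ne x'$ with the following property. If $t^3\epsilon_m\le c$, then $\Delta_{width}\le|x-x'|$ and, with probability at least $1-1/m$,*

$$|f_{\theta^n}(x)-f_{\theta^n}(x')|\gtrsim\log\log t\;|x-x'|.$$

The proofs are in Sections C.3 and D.

### 2.4 Sketch of Proof

**Positivity** Up to a smoother remainder, the NTK is a multiple of $-|x-x'|$. Anchored at $z$, this becomes $K=\frac12(|x-z|+|x'-z|-|x-x'|)$. The identity

$$\big(|x-z|+|x'-z|\big)K=K^2+\tfrac12\big[|x-z||x'-z|+(x-z)\cdot(x'-z)\big]$$

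has a positive semidefinite right hand side. Section A derives all weighted estimates from it.

**Complex Penalties** Section B applies these estimates to the residual $\kappa$ of ridge regression with penalty $\lambda\in\mathbb C$. We localize at the scale $\delta=|\kappa(z)|^{1/\min\{\alpha,1\}}$. Since this scale is set by the residual, the geometry of the data does not enter.

**Iterates** For $\alpha<1$, the estimates hold on a sector wider than a half plane, and a contour integral transfers them to gradient descent without loss. For $\alpha>1$, they hold on a half plane and extend by an angle $1/\log t$. The integral then costs a factor $\log\log t$ (Section C).

**Lower Bound** Samples at widely separated distances from a point act as a cascade of lossless filters. Such cascades realize all real polynomials bounded by one on the unit circle, and we choose one with a large response (Section D).

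## 3 Conclusion

In the kernel regime, and for the Sobolev classes above, gradient descent with a suitable stopping time is pointwise optimal on every data set. The worst case Lipschitz constant of its iterates has order $\log\log t$.

Several restrictions remain. We train one layer, the targets lie in the RKHS of the NTK, and the stopping time depends on the test point. The term $\Delta_{width}$ is not optimized, and Theorem 2.5 does not bound slopes of the finite network on scales where this term dominates. We do not know whether similar bounds hold once features are learned.

## A The Distance Kernel

Since the norms increase with $\alpha$, we may assume $\alpha\in(1/2,1)\cup(1,5/4]$ in all proofs. We set

$$\beta=\min\{\alpha,1\},\qquad\nu=2\beta-1\in(0,1].$$

For Hermitian kernels, $k\preceq\tilde k$ means that $\tilde k-k$ is positive semidefinite. Products of kernels are pointwise, and by Schur's theorem, multiplication with a positive semidefinite kernel preserves $\preceq$. A prime denotes evaluation at the second argument $x'$.

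Recall that $\|F\|_k\le C$ is equivalent to $F\bar F'\preceq C^2k$, that is, to

$$\Big|\sum_i\bar b_iF(x_i)\Big|^2\le C^2\sum_{i,j}\bar b_ib_jk(x_i,x_j)$$

for all finite families of points and complex coefficients.

### A.1 Positivity

Fix $z\in\mathbb S^{d-1}$ and define

$$r=|x-z|,\qquad s=r+r',\qquad K=\frac{s-|x-x'|}2,\qquad\Lambda=\frac{rr'+(x-z)\cdot(x'-z)}2.$$

The kernels and functions estimated in this section vanish at $z$, so we may assume $r,r'>0$. Negative powers of $s$ are positive semidefinite, because they are mixtures of the kernels $e^{-\xi r}e^{-\xi r'}$.

We call $\omega$ an *angular function* if $\omega=1$ or $\omega(x)=v\cdot(x-z)/r$ for a unit vector $v$. In both cases $|\omega|\le1$ and $rr'\omega\omega'\preceq2\Lambda$. A function $\psi$ on the right half plane is identified with $x\mapsto\psi(r)$.

**Lemma A.1.** *Let $\psi$ be holomorphic on $\operatorname{Re}\zeta>0$ and let $\omega$ be angular.*

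1. *$sK=K^2+\Lambda$ and $K\succeq\Lambda/s\succeq0$.*
2. *If $\operatorname{Re}\psi\ge0$, then $(\psi+\bar\psi')K\succeq0$. If $|\psi|\le1$, then $\psi\bar\psi'K\preceq K$.*
3. *If $\operatorname{Re}\psi\ge0$, $\psi$ is real on $(0,\infty)$ and $\psi(r)/r\to\mu\in(0,\infty)$ for $r\to0$, then $\psi\psi'\omega\omega'\preceq2\mu(\psi+\psi')K$.*
4. *$\omega\omega'K\preceq16K$ and $rr'K\preceq64K$.*

*Proof.* 1. We have $(s-2K)^2=|x-x'|^2=s^2-4\Lambda$, which is the identity. Since $0\le4\Lambda\le s^2$, we may expand the square root to obtain

$$K=\sum_{l\ge1}\mathrm{Cat}_{l-1}\,\Lambda^ls^{1-2l}, \tag{5}$$

with the Catalan numbers $1,1,2,5,\dots$. All summands are positive semidefinite, and the first is $\Lambda/s$.

2. By Pick's theorem for the half plane, $(\psi+\bar\psi')/s\succeq0$ in the first case and $(1-\psi\bar\psi')/s\succeq0$ in the second. We multiply with $sK\succeq0$.

3. The Cauchy-Schwarz inequality for $P=(\psi+\psi')/s\succeq0$ gives $P\succeq P(r,r_0)P(r',r_0)/P(r_0,r_0)$. For $r_0\to0$ we obtain $P\succeq\psi\psi'/(\mu rr')$. We multiply with $sK\succeq\Lambda\succeq rr'\omega\omega'/2$.

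4. For $k\ge1$, the kernel $G=(rr')^{k/2}s^{-k}$ is positive semidefinite. Hence so is

$$rr'\partial_r\partial_{r'}G=\Big(k(k+1)\frac{rr'}{s^2}-\frac{k^2}4\Big)G.$$

This implies $s^{-k}\preceq8rr's^{-k-2}$. We apply this to each term of (5) and use that the Catalan numbers are nondecreasing, to find $\Lambda K/(rr')\preceq8K$. The first claim follows. The second is the case $v=z$, for which $\omega=-r/2$ on the sphere. $\square$

### A.2 Weighted Norms

For $\delta>0$ we define

$$w=(r+\delta)^\nu,\qquad\chi=\delta^\nu/w,\qquad M=(w+w')K.$$

We use the representation

$$\zeta^\eta=c_\eta\int_0^\infty(1-e^{-\xi\zeta})\,\xi^{-1-\eta}\,d\xi,\qquad0<\eta<1,\quad\operatorname{Re}\zeta>0, \tag{6}$$

with $c_\eta>0$.

**Lemma A.2.** *For angular $\omega$ we have*

1. *$2\delta^\nu K\preceq M$ and $\chi\chi'M\preceq2\delta^\nu K$,*
2. *$\|(w-\delta^\nu)\omega\|_M\lesssim\delta^{\beta-1}$ and $\|(1-\chi)\omega\|_K\lesssim\delta^{-1/2}$,*
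3. *$\|r\|_M\lesssim1$.*

*Proof.* As functions of $r$ on the right half plane, $w-\delta^\nu$, $\chi$ and $1-\chi$ have nonnegative real part. For the first function and $\nu<1$, this follows from (6). Since $\chi\chi'M=\delta^\nu(\chi+\chi')K$, claim 1 follows from Lemma A.1(2).

For claim 2 we apply Lemma A.1(3) twice. For $\psi=w-\delta^\nu$, we have $\mu=\nu\delta^{2\beta-2}$ and $(\psi+\psi')K\preceq M$. For $\psi=1-\chi$, we have $\mu=\nu/\delta$ and $(\psi+\psi')K\preceq2K$.

For $\nu=1$, claim 3 follows from $M\succeq\Lambda\succeq rr'/2$. For $\nu<1$, let $c=\cos(\nu\pi/2)$. On the half plane, $\operatorname{Re}(\zeta+\delta)^\nu\ge c|\zeta|^\nu\ge c|\zeta/(1+\zeta)|$. Hence Lemma A.1(2) gives

$$M\succeq c\Big(\frac r{1+r}+\frac{r'}{1+r'}\Big)K=c\,\frac{(s+2rr')K}{(1+r)(1+r')}\succeq\frac{c\,\Lambda}{(1+r)(1+r')}.$$

The claim follows because $r(1+r)=r-2z\cdot(x-z)$ has bounded $\Lambda$-norm. $\square$

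The next lemma is the step in which the smoothness of the target enters.

**Lemma A.3.** *Uniformly in $z$ and $\delta$, we have $\|g-g(z)\|_M\lesssim\|g\|_\alpha$.*

*Proof.* Let

$$P_p=\langle x^{\otimes p}-z^{\otimes p},x'^{\otimes p}-z^{\otimes p}\rangle,\qquad k_\alpha^z=\sum_{p\ge1}(p+1)^{-1-\alpha}P_p.$$

Then $\|g-g(z)\|_{k_\alpha^z}\le\|g\|_\alpha$, and it suffices to show $k^z_\alpha\preceq CM$. We expand the kernel $\Pi=|x-x'|^{2\alpha}-r^{2\alpha}-r'^{2\alpha}$ in two ways. From $|x-x'|^2=2-2x\cdot x'$ we obtain

$$\Pi=2^\alpha\sum_{p\ge1}(-1)^p\binom\alpha pP_p. \tag{7}$$

From $|x-x'|=s-2K$ and $0\le2K\le s$ we obtain

$$\Pi=2\alpha(2\alpha-1)\int_0^r\!\!\int_0^{r'}(\xi+\xi')^{2\alpha-2}\,d\xi'd\xi+\sum_{k\ge1}(-2)^k\binom{2\alpha}ks^{2\alpha-k}K^k. \tag{8}$$

*Case $\alpha<1$.* The coefficients in (7) are negative and of size $p^{-1-\alpha}$, so that $k_\alpha^z\preceq-C\Pi$. In (8), the integral and all terms with $k\ge2$ are positive semidefinite. Hence $-\Pi\preceq4\alpha s^\nu K$. By (6),

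$$w+w'-s^\nu=c_\nu\int_0^\infty\Big[(1-e^{-\xi(r+\delta)})(1-e^{-\xi(r'+\delta)})+(1-e^{-2\xi\delta})e^{-\xi s}\Big]\frac{d\xi}{\xi^{1+\nu}}\succeq0.$$

Therefore $s^\nu K\preceq M$.

*Case $\alpha>1$.* Now the coefficients in (7) are positive for $p\ge2$, so that $k_\alpha^z\preceq C(\Pi+C\Lambda)$. Since $M\succeq sK=K^2+\Lambda$, it suffices to show $\Pi\preceq C(K^2+\Lambda)$. Let $\eta=2\alpha-2\in(0,1/2]$ and

$$\Psi=r^\eta+r'^\eta-s^\eta=c_\eta\int_0^\infty(1-e^{-\xi r})(1-e^{-\xi r'})\frac{d\xi}{\xi^{1+\eta}}\succeq0.$$

In (8), the terms with $k\ge3$ are negative semidefinite. We use $\Psi\succeq0$ in the integral and $sK=K^2+\Lambda$ in the term $k=1$, to obtain

$$\Pi\preceq2\alpha rr'(r^\eta+r'^\eta)-4\alpha s^\eta\Lambda+4\alpha\eta s^\eta K^2.$$

Since $\pm(r^\eta+r'^\eta)\preceq1+(rr')^\eta$, it follows that

$$\Pi\preceq C\big[1+(rr')^\eta+\Psi\big]\Lambda+C\big[1+(rr')^\eta\big]K^2. \tag{9}$$

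Let $T=(1+r)(1+r')$. Lemma A.1(4) gives $TK\preceq CK$. Lemma A.1(2) with $\psi=\zeta^\eta/(1+\zeta)$ then gives $(rr')^\eta K\preceq TK\preceq CK$. This bounds the second summand of (9) by $CK^2$.

For the first summand, recall that $1/(\pi s^2)$ is the Bergman kernel of the right half plane, restricted to the real axis. Thus every holomorphic $\psi$ satisfies

$$\psi\bar\psi'\preceq\frac{T\,rr'}{\pi s^2}\int_{\operatorname{Re}\zeta>0}\frac{|\psi(\zeta)|^2}{|\zeta(1+\zeta)|^2}\,d\mathrm{Area}(\zeta).$$

The integral is finite if $|\psi|\le|\zeta|^a$ with $0<a\le1/2$. We apply this to $\zeta^\eta$ and to $1-e^{-\xi\zeta}$. For the latter we use $|1-e^{-\xi\zeta}|\le2|\xi\zeta|^a$, with $a=\eta$ for $\xi\le1$ and $a=\eta/4$ for $\xi>1$. The resulting factor $\min\{\xi^{2\eta},\xi^{\eta/2}\}$ is integrable against $\xi^{-1-\eta}$. Hence $(rr')^\eta+\Psi\preceq CTrr'/s^2$. With $rr'\preceq2\Lambda$ we conclude that

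$$\big[(rr')^\eta+\Psi\big]\Lambda\preceq CT(\Lambda/s)^2\preceq CTK^2\preceq CK^2.\qquad\square$$

## B Ridge Regression with Complex Penalty

### B.1 The Neural Tangent Kernel

The following lemma adds a remainder estimate to the singularity analysis of Chen & Xu (2021).

**Lemma B.1.** *The Taylor coefficients of $h$ satisfy $h_p\sim(p+1)^{-3/2}$, and*

$$H(x,x')=-\frac1\pi|x-x'|+R(x\cdot x'),\qquad R(\zeta)=\sum_pR_p\zeta^p,\qquad|R_p|\lesssim(p+1)^{-15/8}.$$

*Moreover, the tangential gradient satisfies $|\nabla_xR(x\cdot x')|\lesssim|x-x'|^{1/2}$, the kernel $H$ is Lipschitz, and $1+K\preceq CH$.*

*Proof.* The Taylor coefficients of $A$ are nonnegative and the first two are positive. Also, $A(1)=\dot A(1)=1$ and $\ddot A=\frac1\pi(1-\zeta^2)^{-1/2}$. Hence each iterate of $A$ maps the closed unit disc, minus any neighborhood of $1$, into a compact subset of the open disc.

By the chain rule and induction over the layers, $|\dot\Sigma|\le1$ and $|\ddot\Sigma|\lesssim|1-\zeta^2|^{-1/2}$ in the disc, and near $\zeta=1$

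$$\dot\Sigma=1+O(|1-\zeta|^{1/2}),\qquad1-\Sigma=(1-\zeta)\big(1+O(|1-\zeta|^{1/2})\big).$$

We have $h=F(1-\Sigma)$, where

$$F(\xi)=(1-\xi)\dot A(1-\xi)=1-\tfrac{\sqrt2}\pi\xi^{1/2}-\xi+O(\xi^{3/2})$$

is a power series in $\xi^{1/2}$ near zero. In the second derivative of $R=h+\frac{\sqrt2}\pi(1-\zeta)^{1/2}$, the terms of order $(1-\zeta)^{-3/2}$ cancel. Thus

$$|\ddot R|\lesssim|1-\zeta|^{-1}+|1+\zeta|^{-1/2}$$

in the disc. Cauchy's formula on $|\zeta|=1-1/p$ gives $|R_p|\lesssim p^{-2}\log p$ for $p\ge2$.

The coefficients of $-(1-\zeta)^{1/2}$ are of size $p^{-3/2}$, so $h_p\sim p^{-3/2}$ for large $p$. All $h_p$ are positive, because $\dot A$ has infinitely many positive coefficients and the first two coefficients of $\Sigma$ are positive.

The tangential gradient of $(x\cdot x')^p$ is bounded by $C\min\{p^{1/2},p|x-x'|\}\le Cp^{3/4}|x-x'|^{1/2}$. Summation gives the bound for $\nabla_xR$ and the Lipschitz continuity of $H$. Finally, (7) with exponent $1/2$ shows $K\preceq C\sum_{p\ge1}p^{-3/2}P_p$, and $P_p\preceq2(x\cdot x')^p+2$. This gives the last claim. $\square$

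### B.2 Resolvent Estimates

Let $B=\frac1N[H(x_i,x_j)]_{ij}$, so that $0\preceq B\preceq I$. For exact labels $y_i=f(x_i)$ and $\lambda\notin[-1,0]$, define

$$c^\lambda=\frac1N(B+\lambda)^{-1}y,\qquad\kappa_\lambda=f-\sum_jc^\lambda_jH(\cdot,x_j).$$

Then $\kappa_\lambda(x_i)=\lambda Nc_i^\lambda$. We also note that (3) and the Cauchy-Schwarz inequality imply

$$|F(z)|^2\le\rho_t(z)\big(\|F\|_H^2+t\|F\|_N^2\big). \tag{10}$$

**Lemma B.2.** *Let $\|f\|_\alpha\le1$, $\lambda\ne0$ and $|\arg\lambda|\le\frac\pi2+(1-\nu)\frac\pi4$. Then for all $z,x,x'\in\mathbb S^{d-1}$*

$$|\kappa_\lambda(z)|\lesssim\rho_{1/|\lambda|}(z)^\beta,\qquad|\kappa_\lambda(x)-\kappa_\lambda(x')|\lesssim|x-x'|^\beta.$$

*Proof.* We abbreviate $\kappa=\kappa_\lambda$.

*1. Reduction to the distance kernel.* Let

$$S=\Big\|\sum_jc^\lambda_jH(\cdot,x_j)\Big\|_H^2=\sum_ph_p\Big|\sum_jc_j^\lambda x_j^{\otimes p}\Big|^2.$$

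Then $S+\lambda N|c^\lambda|^2=\sum_i\bar c_i^\lambda f(x_i)$. Since $|\arg\lambda|\le3\pi/4$ and $\|f\|_H\lesssim1$, we obtain $S\lesssim1$. In particular, $\|\kappa\|_\infty\lesssim1$ and $|\sum_jc_j^\lambda|\lesssim1$. By Lemma B.1 and $\alpha\le5/4$,

$$\Big\|\sum_jc_j^\lambda R(\,\cdot\,\cdot x_j)\Big\|_\alpha^2\le\sum_p(p+1)^{1+\alpha}R_p^2\Big|\sum_jc_j^\lambda x_j^{\otimes p}\Big|^2\lesssim S\lesssim1.$$

We absorb this function into the target and set $c_j=\frac2\pi c_j^\lambda$, $c_0=\sum_{j=1}^Nc_j$ and $\tilde\lambda=\frac\pi2\lambda$. Then

$$\kappa=g-u,\qquad u=-\frac12\sum_jc_j|\cdot-x_j|,\qquad\kappa(x_i)=\tilde\lambda Nc_i,\qquad\|g\|_\alpha+|c_0|\lesssim1.$$

*2. Weighted energy.* Fix $z$ and $0<\delta\lesssim1$ such that

$$|\kappa(z)|\le\delta^\beta. \tag{11}$$

We use the notation of Section A, with a subscript $i$ for evaluation at $x_i$. Set

$$b_i=c_i/w_i,\qquad Q=\sum_{i,j}\bar b_ib_jM(x_i,x_j).$$

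Since $\sum_jc_jK(\cdot,x_j)=u-u(z)+c_0r/2$, we have

$$\kappa-\kappa(z)=\tilde g-\sum_jb_jw_jK(\cdot,x_j),\qquad\tilde g:=g-g(z)+c_0r/2. \tag{12}$$

By Lemmas A.2(3) and A.3, $\|\tilde g\|_M\lesssim1$. By Lemma A.2(2) and $\nu\le\beta$,

$$\Big|\sum_ib_i\Big|=\delta^{-\nu}\Big|c_0-\sum_ib_i(w_i-\delta^\nu)\Big|\lesssim\delta^{-\beta}(1+Q^{1/2}). \tag{13}$$

We evaluate (12) at $x_i$, multiply with $\bar b_i$ and sum. With $Z=\sum_{i,j}\bar b_ib_jw_jK(x_i,x_j)$, this gives

$$Z+\tilde\lambda N\sum_i\frac{|c_i|^2}{w_i}=\sum_i\bar b_i\tilde g(x_i)+\kappa(z)\sum_i\bar b_i. \tag{14}$$

We have $\operatorname{Re}Z=Q/2$. If $\nu=1$, then $\operatorname{Re}\tilde\lambda\ge0$ and the left hand side has real part at least $Q/2$.

If $\nu<1$, Lemma A.1(2) with $\psi=e^{\pm i(1-\nu)\pi/2}w$ shows $|\arg Z|\le\nu\pi/2$. The angle between the two terms on the left of (14) is then at most $\pi-(1-\nu)\pi/4$, so their sum has modulus $\gtrsim|Z|\ge Q/2$.

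In both cases, (11), (13) and (14) give $Q\lesssim1+Q^{1/2}$. Hence $Q\lesssim1$, and Lemma A.2(1) yields

$$\Big|\sum_i\bar b_iF(x_i)\Big|\lesssim\|F\|_M\lesssim\delta^{-\nu/2}\|F\|_K\qquad\text{for all }F. \tag{15}$$

*3. Local energy.* Let $\Phi=\chi\cdot(\kappa-\kappa(z))$. Since $w'K=M-wK$ and $\chi w=\delta^\nu$, equation (12) gives

$$\Phi=\chi\Big(\tilde g-\sum_jb_jM(\cdot,x_j)\Big)+\delta^\nu\sum_jb_jK(\cdot,x_j).$$

The bracket has bounded $M$-norm. Therefore Lemma A.2(1) implies

$$\|\Phi\|_K\lesssim\delta^{\nu/2}. \tag{16}$$

We have $K(x,x)=r$, and $\chi\ge1/2$ for $r\le\delta$. Thus (11) implies

$$|\kappa(x)-\kappa(z)|\lesssim\delta^\beta\qquad\text{for }|x-z|\le\delta. \tag{17}$$

*4. Pointwise bound.* Assume $\kappa(z)\ne0$ and choose $\delta$ with equality in (11). Since $c_i\chi_i=\delta^\nu b_i$, every angular function that is defined at all samples satisfies

$$\tilde\lambda N\sum_i|c_i|^2\chi_i^2\omega_i=\sum_i\bar c_i\chi_i^2\omega_i\kappa(x_i)=\kappa(z)\sum_i\bar c_i\chi_i^2\omega_i+\delta^\nu\sum_i\bar b_i\omega_i\Phi(x_i). \tag{18}$$

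The last term is $O(\delta^\nu)$ by (15), (16) and Lemma A.1(4).

First let $\omega=1$. By (13), (15) and Lemma A.2(2),

$$\sum_i\bar c_i\chi_i^2=\delta^\nu\sum_i\bar b_i-\delta^\nu\sum_i\bar b_i(1-\chi_i)=O(\delta^{\beta-1}).$$

Hence (18) shows

$$|\tilde\lambda|^{-1}\|\chi\kappa\|_N^2=|\tilde\lambda|N\sum_i|c_i|^2\chi_i^2\lesssim\delta^\nu. \tag{19}$$

We write $\chi\kappa=\Phi+\kappa(z)-\kappa(z)(1-\chi)$. Then (16), Lemma A.2(2) and $1+K\preceq CH$ give $\|\chi\kappa\|_H^2\lesssim\delta^\nu$. Applying (10) to $\chi\kappa$, we find

$$\delta^{2\beta}=|\kappa(z)|^2\lesssim\rho_{1/|\lambda|}(z)\,\delta^{2\beta-1}.$$

Thus $\delta\lesssim\rho_{1/|\lambda|}(z)$, which is the first claim.

*5. Gradient bound.* With the same $\delta$, assume that $z$ is not a sample. Let $v$ be a unit tangent vector at $z$ and $\omega=v\cdot(x-z)/r$, so that $\partial_vu(z)=\frac12\sum_ic_i\omega_i$.

By (19), the left hand side of (18) is $O(\delta^\nu)$. Division by $\kappa(z)$ gives $|\sum_ic_i\chi_i^2\omega_i|\lesssim\delta^{\beta-1}$. The remaining part of the gradient is

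$$\sum_ic_i(1-\chi_i^2)\omega_i=\sum_ib_i\big[(w_i-\delta^\nu)+\delta^\nu(1-\chi_i)\big]\omega_i=O(\delta^{\beta-1}),$$

by (15) and Lemma A.2(2). Hence

$$|\partial_vu(z)|\lesssim|\kappa(z)|^{1-1/\beta}. \tag{20}$$

*6. Hölder bound.* Let $x\ne x'$, set $\delta=|x-x'|$ and consider a shortest arc from $x$ to $x'$. If some point $z$ on the arc satisfies (11), the second claim follows from (17).

Otherwise, (20) bounds the derivative of $u$ along the arc by $C\delta^{\beta-1}$, except at finitely many points. Hence $|u(x)-u(x')|\lesssim\delta^\beta$. The same bound holds for $g$, because

$$k_\alpha(x,x)-k_\alpha(x,x')\lesssim\sum_{p\ge1}p^{-1-\alpha}\min\{1,p\delta^2\}\lesssim\delta^{2\beta}.\qquad\square$$

## C Gradient Descent

### C.1 Infinite Width

We consider the kernel iteration

$$u^0=0,\qquad u^{n+1}=u^n-\frac\gamma N\sum_jH(\cdot,x_j)\big(u^n(x_j)-y_j\big). \tag{21}$$

Its solution is $u^n=\sum_jc_j^nH(\cdot,x_j)$, where

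$$c^n=\frac1Nq_n(B)y,\qquad q_n(b)=\frac{1-(1-\gamma b)^n}b,\qquad0\le q_n(b)\le\min\{t,1/b\}\ \text{ on }[0,1]. \tag{22}$$

**Lemma C.1.** *Let $y_i=f(x_i)$, $\|f\|_\alpha\le1$, $\gamma\le1/2$ and $t\ge1$.*

1. *If $\alpha<1$, then $|u^n(z)-f(z)|\lesssim\rho_t(z)^\alpha$ and $|u^n(x)-u^n(x')|\lesssim|x-x'|^\alpha$.*
2. *If $\alpha>1$, the Lipschitz constants of $u^n$ and of $\frac1n\sum_{k<n}u^k$ are $\lesssim\log\log(t+16)$ and $\lesssim1$, respectively.*

*Proof.* From (10) with $F=H(\cdot,z)$, and from (3), we have

$$\rho_t\ge\frac1{1+t},\qquad\rho_{1/|\lambda|}\le t|\lambda|\rho_t\quad\text{for }|\lambda|\ge1/t. \tag{23}$$

For bounded $t$, all claims follow from $\sum_j|c_j^n|\le t\|y\|_N$ and the Lipschitz continuity of $H$. We therefore assume that $t$ is large.

*The contour.* Let $\varepsilon=(1-\nu)\pi/4$ if $\alpha<1$, and $\varepsilon=1/\log t$ if $\alpha>1$. Let $\Gamma$ be the positively oriented closed curve that consists of

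- the small arc $|\lambda|=1/t$, $|\arg\lambda|\le\pi/2+\varepsilon$,
- the two segments $\arg\lambda=\pm(\pi/2+\varepsilon)$, $1/t\le|\lambda|\le\gamma^{-1}\sin\varepsilon$,
- the large arc $|1+\gamma\lambda|=\cos\varepsilon$, $|\lambda|\ge\gamma^{-1}\sin\varepsilon$.

It winds once around $[-1,0]$. For $P(\lambda)=(1+\gamma\lambda)^n$, the residue theorem gives $q_n(b)=\frac1{2\pi i}\int_\Gamma\frac{P(\lambda)}{\lambda(\lambda+b)}d\lambda$, and hence

$$f-u^n=\frac1{2\pi i}\int_\Gamma P(\lambda)\,\kappa_\lambda\,\frac{d\lambda}\lambda. \tag{24}$$

On the three parts of $\Gamma$, $|P|$ is bounded by $e$, by $e^{-t|\lambda|\sin(\varepsilon)/2}$ and by $\cos^n\varepsilon$, respectively.

*The large arc.* We have $\|(B+\lambda)^{-1}\|\lesssim1/|\lambda|$ if $|\arg\lambda|\le3\pi/4$ or $|\lambda|\ge\sqrt2$. For such $\lambda$, it follows that $\sum_j|c_j^\lambda|\lesssim1/|\lambda|$ and

$$|\kappa_\lambda(z)|+\frac{|\kappa_\lambda(x)-\kappa_\lambda(x')|}{|x-x'|^\beta}\lesssim1+\frac1{|\lambda|}. \tag{25}$$

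This covers the large arc, because its points with $|\arg\lambda|>3\pi/4$ satisfy $\gamma|\lambda|\ge1/\sqrt2$. The contribution of this arc to (24), and to its Hölder constant, is therefore $\lesssim\varepsilon^{-2}\cos^n\varepsilon\lesssim1/t$.

*Case $\alpha<1$.* Lemma B.2 applies on the rest of $\Gamma$. With (23), we obtain

$$|f(z)-u^n(z)|\lesssim\frac1t+\rho_t(z)^\alpha\Big(1+\int_1^\infty\xi^\alpha e^{-c\xi}\frac{d\xi}\xi\Big)\lesssim\rho_t(z)^\alpha.$$

The Hölder bound follows in the same way.

*Case $\alpha>1$.* Fix $x\ne x'$ and let $F(\lambda)=(\kappa_\lambda(x)-\kappa_\lambda(x'))/|x-x'|$. Lemma B.2 gives $|F|\le C$ for $\operatorname{Re}\lambda\ge0$, $\lambda\ne0$. To extend this bound, let $|\lambda_0|\ge1/t$ and $\pi/2\le\arg\lambda_0\le\pi/2+\varepsilon$. On the sector $\pi/2\le\arg\lambda\le3\pi/4$, the function

$$U(\lambda)=\sqrt2\,(1+\log t)\cosh\big(\log|\lambda/\lambda_0|\big)\sin(\arg\lambda-\pi/2)$$

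is harmonic and nonnegative. On the edge $\arg\lambda=3\pi/4$, it is at least $\max\{0,-\log|\lambda|\}$.

By (25), the subharmonic function $\log|F|-U$ is thus bounded above by a constant on both edges, and by $C+|\log|\lambda||$ inside. The Phragmén-Lindelöf principle yields

$$\log|F(\lambda_0)|\le C+\sqrt2(1+\log t)\sin\varepsilon\lesssim1.$$

By conjugation, $F$ is bounded on the small arc and both segments. Hence (24) bounds the Lipschitz constant of $u^n$ by

$$C+C\int_1^\infty e^{-\xi\sin(\varepsilon)/2}\frac{d\xi}\xi\lesssim\log\frac1\varepsilon=\log\log t.$$

For the average, (24) holds with $P$ replaced by $\frac1n\sum_{k<n}(1+\gamma\lambda)^k=(P(\lambda)-1)/(t\lambda)$. This is bounded by $e$ on the small arc and by $2/(t|\lambda|)$ elsewhere. The segments now contribute $O(1)$, and the large arc contributes $O(t^{-1}\varepsilon^{-3})=O(1)$. $\square$

### C.2 Finite Width

The comparison with the network follows the usual argument that few activations change sign (Du et al., 2019). We include it because we need uniformity over all data sets.

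**Lemma C.2.** *With probability at least $1-1/m$ over the initialization, for all data sets and steps $n$ that satisfy Assumption 2.1,*

$$\max_{k\le n}\|f_{\theta^k}-u^k\|_\infty\le\Delta_{width}.$$

*Proof.* Write $\epsilon=\epsilon_m$, which we may assume to be small. Let $\phi=m^{-1/2}\sigma(f^{L-1})$ be the frozen features and let $\theta_i$ be the rows of $\theta$. Take a $1/m$-net of the sphere with at most $(3m)^d$ points. Standard concentration inequalities (Vershynin, 2018) and a union bound show that the following holds with probability at least $1-1/m$.

1. All Gaussian weight matrices have norm at most $3\sqrt m$. In particular, $\phi$ is Lipschitz with constant $\lesssim1$.

2. For net points, $\phi(x)\cdot\phi(x')=\Sigma(x\cdot x')+O(\epsilon^2)$. Indeed, given the features $\varphi,\varphi'$ of one layer, the inner product in the next is a mean of $m$ independent subexponential variables. Their expectation $|\varphi||\varphi'|A(\cos\angle(\varphi,\varphi'))$ is a Lipschitz function of the Gram matrix when the norms are close to one. We apply Bernstein's inequality layer by layer.

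3. For net points, the fraction of indices $i$ with $|\theta_i^0\cdot\phi(x)|\le3\epsilon$ is $O(\epsilon)$, and
$$\frac1m\sum_i\dot\sigma(\theta_i^0\cdot\phi(x))\,\dot\sigma(\theta_i^0\cdot\phi(x'))=\dot A(\Sigma(x\cdot x'))+O(\epsilon).$$
This follows from Hoeffding's inequality given $\phi$, item 2, and the Hölder continuity of $\dot A$ of order $1/2$.

The network iterates satisfy (21) exactly if $H$ is replaced in step $k$ by

$$H^k(x,x')=\frac{\phi(x)\cdot\phi(x')}m\sum_i\dot\sigma(\theta_i^k\cdot\phi(x'))\int_0^1\dot\sigma\big([(1-\xi)\theta_i^k+\xi\theta_i^{k+1}]\cdot\phi(x)\big)\,d\xi.$$

If $|\theta_i-\theta_i^0|\le\epsilon$ and $\bar x$ is a net point closest to $x$, then

$$|\theta_i\cdot\phi(x)-\theta_i^0\cdot\phi(\bar x)|\le2\epsilon+Cm^{-1/2}\le3\epsilon.$$

Therefore $\|H^k-H\|_\infty\lesssim\epsilon$ whenever all rows of $\theta^k$ and $\theta^{k+1}$ are within $\epsilon$ of their initial values.

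We show by induction that

$$\|f_{\theta^k}-y\|_N\le(1+C\gamma\epsilon)^k\|y\|_N\le2\|y\|_N\qquad\text{for }k\le n.$$

If this holds up to step $k<n$, then up to step $k+1$ each row has moved by at most $Cm^{-1/2}t\|y\|_N\le C\epsilon^2t\|y\|_N\le\epsilon$. Thus $\|H^k-H\|_\infty\lesssim\epsilon$, and $\|I-\gamma B\|\le1$ completes the induction step.

It follows that $D^k=f_{\theta^k}-u^k$ satisfies

$$D^{k+1}=D^k-\frac\gamma N\sum_jH(\cdot,x_j)D^k(x_j)+O(\gamma\epsilon\|y\|_N)$$

uniformly on the sphere. On the samples, this gives $\|D^k\|_N\lesssim t\epsilon\|y\|_N$. Summation over the steps then gives $\|D^k\|_\infty\lesssim t^2\epsilon\|y\|_N$. $\square$

### C.3 Proofs of Theorems 2.2 and 2.5 and the Corollaries

*Proof of Theorem 2.5.* Combine Lemmas C.1 and C.2. $\square$

*Proof of Theorem 2.2.* By Lemma C.2, it suffices to consider $u^n$, which is linear in the labels. Lemma C.1 bounds the error for the exact labels.

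The noise contributes $a\cdot\xi$, where $a=\frac1Nq_n(B)[H(x_i,z)]_i$. The minimizer in (3) is $a^*=\frac1N(B+1/t)^{-1}[H(x_i,z)]_i$. By (22) we have $q_n(b)\le2/(b+1/t)$, so that

$$|a|^2\le4|a^*|^2\le4t\rho_t(z)/N.$$

The Gaussian tail bound now gives (4).

For the last claim, choose in (3) the weight $1/k$ for the $k$ nearest samples and zero for all others. Then use convexity and $\|H(\cdot,z)-H(\cdot,x_i)\|_H^2=2-2H(z,x_i)\lesssim|z-x_i|$. $\square$

*Proof of Corollary 2.3.* Write $E=E(z)$ and note that $\varsigma N^{-1/2}\le E\le3$.

1. Let $k$ attain the minimum, and choose $n$ such that $t\ge1$ and $t\sim N/(kE^{1/\alpha})$. Then $\rho_t(z)\lesssim E^{1/\alpha}$ and $t\rho_t(z)/N\lesssim1/k$. For $\tau=6$, the first two terms of (4) are $\lesssim E$.

Moreover, $t\lesssim N^2/\varsigma^2$, and $\|y\|_N\lesssim1$ with probability at least $0.999$. Hence a polynomial width ensures Assumption 2.1, $\Delta_{width}\le E$ and $1/m\le0.001$.

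2. Let $r=(E/2)^{1/\alpha}$ and $f(x)=c\,r^\alpha\psi(|x-z|^2/r^2)$. Here $\psi$ is smooth, $0\le\psi\le\psi(0)=1$, and $\psi=0$ on $[1,\infty)$. By scaling of the Sobolev norm of order $\alpha+(d-1)/2$, we have $\|f\|_\alpha\le1$ for some $0<c\le1$ that depends only on $d$ and $\alpha$.

Suppose that $k\ge1$ samples have distance less than $r$ from $z$. Then $r_k(z)^\alpha<E/2$ and thus $\varsigma k^{-1/2}\ge E/2$. Consequently $\sum_if(x_i)^2\le\varsigma^2$, which also holds if there are no such samples.

The label distributions of the targets $0$ and $f$ therefore have total variation distance at most $1/2$. For one of these two targets, the estimator errs by at least $f(z)/2=cE/4$ with probability at least $1/4$. $\square$

*Proof of Corollary 2.4.* By a union bound, we may assume that (4) holds on all of $\mathcal G$. Let $b(n)$ be its first term. By (3), $\rho_t$ is nonincreasing and $t\rho_t$ is nondecreasing. Thus $b$ is nonincreasing and $V(n)\le V(2n)\le4V(n)$.

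If $b>V$ on all of $\mathcal G$, comparison of $\hat n$ with the last grid point bounds the error by $6\min_{\mathcal G}b$.

Otherwise, let $n_*$ be the first grid point with $b\le V$. It passes the stopping test, so $\hat n\le n_*$ and the error is at most $6V(n_*)$. Grid points $n\ge n_*$ satisfy $V(n)\ge V(n_*)$. Grid points $n<n_*$ satisfy $b(n)\ge b(n_*/2)>V(n_*/2)\ge V(n_*)/4$. $\square$

## D Lower Bound

### D.1 A Triangular System

**Lemma D.1.** *For all sufficiently large $J$, there are unit vectors $v,e_1,\dots,e_J\in\mathbb R^2$ with the following property. Let $G_{kj}=e_k\cdot e_j$ for $j\le k$, let $G_{kj}=0$ for $j>k$, and let $\mu^0_k=e_k\cdot v$. Then $(e^{-G}\mu^0)_J\gtrsim\log J$.*

*Proof.* *1. Transfer function.* Let $\hat\mu=(\lambda+G)^{-1}\mu^0$ be the Laplace transform of $\xi\mapsto e^{-\xi G}\mu^0$, and set $Y_k=v-\sum_{j\le k}e_j\hat\mu_j$. Then $\lambda\hat\mu_k=e_k\cdot Y_k$. With $\zeta=\lambda/(\lambda+1)$, this gives

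$$Y_0=v,\qquad Y_k=\big[I+(\zeta-1)e_ke_k^T\big]Y_{k-1},\qquad\hat\mu_J=\frac{e_J\cdot Y_{J-1}}{\lambda+1}. \tag{26}$$

Thus $p(\zeta):=e_J\cdot Y_{J-1}=\sum_{k<J}p_k\zeta^k$ is a polynomial. The function $\lambda^k/(\lambda+1)^{k+1}$ is the Laplace transform of $e^{-\xi}L_k(\xi)$, where $L_k$ is the Laguerre polynomial. Hence

$$(e^{-G}\mu^0)_J=e^{-1}\sum_{k<J}p_kL_k(1). \tag{27}$$

*2. Realization.* We show that every real polynomial $p$ of degree less than $J$ with $|p|\le1$ on the unit circle arises in this way. This is the lattice factorization of lossless filters (Vaidyanathan, 1993).

The Fejér-Riesz theorem gives a real polynomial $\tilde p$ of degree less than $J$ with $|p|^2+|\tilde p|^2=1$ on the circle. Set $Y_{J-1}=(p,\tilde p)$ and $e_J=(1,0)$.

Suppose that $Y_k$ is a real vector polynomial of degree at most $k\ge1$ with unit length on the circle. Then its coefficients of $\zeta^0$ and $\zeta^k$ are orthogonal. Choose a unit vector $e_k$ that is orthogonal to the former and whose span contains the latter. Then

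$$Y_{k-1}=\big[I+(\zeta^{-1}-1)e_ke_k^T\big]Y_k$$

is a real vector polynomial of degree at most $k-1$ with unit length on the circle, and (26) holds. The recursion ends with a constant unit vector $v=Y_0$.

*3. Choice of the polynomial.* We take $p_0=0$ and $p_k=c\,k^{-3/4}\cos(2\sqrt k-\pi/4)$ for $1\le k<J$. Series of this type go back to Hardy. To see that $|p|\le1$ on the circle for a small absolute constant $c$, it suffices to bound

$$\sum_{1\le k<J}k^{-3/4}e^{i(2\sqrt k+k\varphi)}$$

uniformly in $J$ and $\varphi\in[-\pi,\pi]$.

We use van der Corput's estimates (Zygmund, 1959, Chapter V). An exponential sum over at most $n$ consecutive integers is $O(n\vartheta^{1/2}+\vartheta^{-1/2})$ if the second derivative of the phase has size $\vartheta$. It is $O(1/\vartheta)$ if the first derivative is monotone and has distance at least $\vartheta$ from $2\pi\mathbb Z$.

On a dyadic block $n\le k<2n$, the first estimate applies with $\vartheta=n^{-3/2}$. After partial summation, the block contributes $O(1)$. For all but boundedly many blocks, the second estimate applies with $\vartheta\sim n^{-1/2}$. These blocks contribute $O(n^{-1/4})$, which is summable.

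Finally, Fejér's formula (Szegő, 1975, Theorem 8.22.1) states that

$$L_k(1)=(e/\pi)^{1/2}k^{-1/4}\cos(2\sqrt k-\pi/4)+O(k^{-3/4}).$$

Hence (27) is a positive multiple of

$$\sum_{1\le k<J}\frac{1+\sin(4\sqrt k)}{2k}+O(1)=\frac12\log J+O(1).\qquad\square$$

### D.2 Proof of Theorem 2.6

Let $J=\lfloor(\log t)^{1/4}\rfloor$ and $q=2^{-J^2}$, and take the vectors from Lemma D.1. In $\mathbb S^2\subset\mathbb S^{d-1}$, define

$$x_k^\pm=\big(\pm q^ke_k,\ \sqrt{1-q^{2k}}\big),\qquad k=1,\dots,J.$$

The data set contains $q^{-k}$ copies of each $x_k^\pm$. These are at most $4\cdot2^{J^3}=o(t)$ points. We add copies of the pole $(0,0,1)$ until $N=\lceil2t/\pi\rceil$. The target is $f(x)=v\cdot x$, where $v$ is extended by zeros.

The data and the kernel are invariant under the sign change of the first two coordinates, and $f$ is odd under this map. Hence $f-u^n$ is odd as well and vanishes at the pole. By (21), the slopes $\mu_k^n=q^{-k}(f-u^n)(x_k^+)$ satisfy

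$$\mu^{n+1}=\mu^n-\frac{2\gamma}{\pi N}\tilde G\mu^n,\qquad\mu_k^0=e_k\cdot v,\qquad\tilde G_{kj}=\frac\pi2\,\frac{H(x_k^+,x_j^+)-H(x_k^+,x_j^-)}{q^k}.$$

We claim that $\tilde G_{kj}=G_{kj}+O(q^{1/2})$. For $j>k$, the Lipschitz continuity of $H$ gives $\tilde G_{kj}=O(q)$.

For $j\le k$, we use $H(x_k^+,x_j^-)=H(x_k^-,x_j^+)$ and the decomposition in Lemma B.1. All points are within distance $O(q)$ of each other, so the remainder $R$ contributes $O(q^{1/2})$. The distance term contributes exactly $1$ for $j=k$. For $j<k$, it contributes

$$\frac{|x_k^--x_j^+|-|x_k^+-x_j^+|}{2q^k}=\frac{2q^j\,e_k\cdot e_j}{|x_k^--x_j^+|+|x_k^+-x_j^+|}=e_k\cdot e_j+O(q).$$

This proves the claim.

Since $2\gamma/(\pi N)=(1+O(1/t))/n$, $n\ge t$ and $\|G\|\le J$, it follows that

$$|\mu^n-e^{-G}\mu^0|\lesssim e^{CJ}\big(q^{1/2}+1/t\big)\to0\qquad\text{for }t\to\infty.$$

Lemma D.1 now gives $\mu_J^n\gtrsim\log\log t$. For $x=x_J^+$ and $x'=x_J^-$, we obtain

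$$|u^n(x)-u^n(x')|\ge(\mu_J^n-1)\,|x-x'|\gtrsim\log\log t\;|x-x'|.$$

Finally, $|x-x'|=2q^J\ge1/t$ and $\|y\|_N\le1$. Hence $t^3\epsilon_m\le c$ implies Assumption 2.1 and $\Delta_{width}\le|x-x'|$. Lemma C.2 transfers the lower bound to $f_{\theta^n}$. $\square$
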